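# Tight Round Bounds for Factorized AdaBoost.MH with Weakly Learnable Class Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Zhou, Xu and Liu show that AdaBoost.MH with factorized base classifiers fits $n$ examples from $K$ classes in $O(K\ln(nK)/\delta^2)$ rounds, and Zou and Xu remove the factor $K$. Both results assume edge $\delta$ on pseudo-labels created during boosting, while the original AdaBoost.MH needs it only on the one-against-all labels. We determine the worst-case rate when edge $\delta$ is assumed for every split of at most $s\le K/2$ classes against the rest. Let $K\ge3$, $\delta\le1/64$, $n\ge(K/\delta)^{200}$, and $\kappa=\min\{K,\max\{K/s,1/\delta\}\}$. With an exact base learner, factorized AdaBoost.MH needs $\Theta(\kappa^2\ln n/\delta^2)$ rounds to reach zero training error. The smallest factorized ensemble with zero Hamming error, whichever algorithm builds it, has $\Theta(\kappa\ln n/\delta^2)$ terms. Under the one-against-all condition, factorization therefore costs a factor $K^2$ in rounds. Even when all class splits are weakly learnable, the two bounds are $\Theta(\ln n/\delta^4)$ and $\Theta(\ln n/\delta^3)$ once $K\ge1/\delta$.

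## 1 Introduction

Boosting turns a modest assumption into a fast rate. If a classifier with edge $\delta$ can be found under every weighting of $n$ binary examples, AdaBoost [5] fits them all in $O(\ln n/\delta^2)$ rounds. AdaBoost.MH [16] extends this guarantee to $K$ classes, provided that each class can be weakly learned against the others.

Kégl [9] replaces the $K$ binary classifiers of each round by one classifier $\varphi$ and a vote vector $\mathbf v\in\{\pm1\}^K$, and asks in [8] for a convergence rate for this factorized algorithm. Zou et al. [18] prove the bound $O(K\ln(nK)/\delta^2)$. Zou and Xu [17] improve it to $O(\ln(nK)/\delta^2)$, the rate of the original algorithm.

However, these proofs apply the weak learning condition to *pseudo-labels*, which depend on the current weights and may differ between examples of the same class. We ask which rate is possible when the condition concerns the classes themselves. We assume that every set of at most $s$ classes can be weakly learned against the rest, and we write

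$$\kappa=\min\{K,\ \max\{K/s,\ 1/\delta\}\}.\tag{1}$$

Our **contributions** are the following.

1. For $K\ge200$ and $n\ge K^3$ divisible by $K$, we give an explicit sample on which each class is cut off by one decision stump. The original algorithm fits it in one round. The factorized algorithm with an exact base learner needs $\Omega(K^2\ln n)$ rounds. For $N\le K/200$, greedy Hamming trees with $N$ inner nodes need $\Omega((K/N)^2\ln n)$ rounds (Theorem 3.3).

2. For $K\ge3$, $1\le s\le K/2$, $\delta\le1/64$ and $n\ge(K/\delta)^{200}$, we prove the worst-case bounds below (Theorems 3.4 and 3.7). Each entry, multiplied by $\ln n$, is tight up to an absolute constant.

| | general $s$ | $s=1$ | $s=\lfloor K/2\rfloor$, $K\ge1/\delta$ |
|---|---|---|---|
| Rounds of factorized AdaBoost.MH, exact base learner | $\kappa^2/\delta^2$ | $K^2/\delta^2$ | $1/\delta^4$ |
| Smallest ensemble with zero Hamming error | $\kappa/\delta^2$ | $K/\delta^2$ | $1/\delta^3$ |
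| Smallest ensemble with zero classification error | $K/(s\delta^2)$ | $K/\delta^2$ | $1/\delta^2$ |

The first row holds for both kinds of error. All three lower bounds hold on a single sample, with decision stumps. Appendix B discusses further related work.

## 2 Preliminaries

The sample is $(\mathbf x_1,\ell_1),\dots,(\mathbf x_n,\ell_n)$, with $\ell_i\in[K]$ and $K\ge3$. Set $y_{i,k}=+1$ if $k=\ell_i$ and $y_{i,k}=-1$ otherwise. Let $\mathcal H$ be a class of $\{\pm1\}$-valued classifiers that is closed under negation.

A function $\mathbf f$ with values in $\mathbb R^K$ has *zero Hamming error* if $f_{\ell_i}(\mathbf x_i)\ge0>f_k(\mathbf x_i)$ for all $i$ and all $k\ne\ell_i$. It has *zero classification error* if $\arg\max_kf_k(\mathbf x_i)=\ell_i$ for all $i$, with ties going to the smallest index. The first property implies the second.

As in [8, 18], the initial weight $w^{(1)}_{i,k}$ is $\frac1{2n}$ if $y_{i,k}=+1$ and $\frac1{2n(K-1)}$ otherwise. The exponential loss is

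$$\widehat R(\mathbf f)=\sum_{i,k}w^{(1)}_{i,k}\,e^{-y_{i,k}f_k(\mathbf x_i)}.$$

If $\widehat R(\mathbf f)<1/(2nK)$, then $\mathbf f$ has zero Hamming error.

Round $t$ of AdaBoost.MH uses the normalized weights $w^{(t)}_{i,k}\propto w^{(1)}_{i,k}\exp(-y_{i,k}f^{(t-1)}_k(\mathbf x_i))$. It selects a $\{\pm1\}^K$-valued function $\mathbf h^{(t)}$ with edge

$$\gamma_t=\sum_{i,k}w^{(t)}_{i,k}\,y_{i,k}\,h^{(t)}_k(\mathbf x_i)\ge0$$

and sets $\mathbf f^{(t)}=\mathbf f^{(t-1)}+\alpha_t\mathbf h^{(t)}$, where $\alpha_t=\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}$. If $\gamma_t=1$, it stops and returns $\mathbf h^{(t)}$. This never happens in our lower bounds. The standard calculation [16] gives

$$\Lambda_T:=-\ln\widehat R(\mathbf f^{(T)})=\sum_{t\le T}\lambda_t,\qquad\lambda_t:=-\tfrac12\ln(1-\gamma_t^2)\ge\tfrac12\gamma_t^2.\tag{2}$$

### 2.1 Unfactorized Choice

Here $\mathbf h=(\varphi_1,\dots,\varphi_K)$ with $\varphi_k\in\mathcal H$. If each one-against-all problem is weakly learnable with edge $\delta$, the columns can be handled separately and $\gamma_t\ge\delta$. By (2), the Hamming error vanishes for $T>2\ln(2nK)/\delta^2$.

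### 2.2 Factorized Choice

Here $\mathbf h=\mathbf v\varphi$ with $\mathbf v\in\{\pm1\}^K$ and $\varphi\in\mathcal H$. The base learner is *exact* if it maximizes the edge over both factors, with ties broken arbitrarily. Kégl's stump learner [9] is exact.

An *ensemble of size $T$* is any function $\sum_{t\le T}\mathbf a_t\varphi_t$ with $\varphi_t\in\mathcal H$ and $\mathbf a_t\in\mathbb R^K$. This includes the output of the factorized algorithm after $T$ rounds, and also that of its variants with real or refitted votes.

### 2.3 Conditions for the Two Choices

For $S\subseteq[K]$, let $\mathbf 1_S$ be its indicator vector and let $\sigma_S=2\cdot\mathbf 1_S-\mathbf 1$. For an integer $1\le s\le K/2$, let $\mathcal S=\{S:1\le|S|\le s\}$.

**Definition 2.1** ($(s,\delta)$-condition). For every $S\in\mathcal S$ and every distribution $\mathbf w$ on $[n]$, some $\varphi\in\mathcal H$ satisfies $\sum_iw_i\,\sigma_S(\ell_i)\,\varphi(\mathbf x_i)\ge\delta$.

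By the minimax theorem [15], this holds if and only if each $S\in\mathcal S$ has a distribution $Q_S$ on $\mathcal H$ with

$$\sigma_S(\ell_i)\,\mathbb E_{\varphi\sim Q_S}\varphi(\mathbf x_i)\ge\delta\quad\text{for all }i.\tag{3}$$

The case $s=1$ is the condition used in Section 2.1. The case $s=\lfloor K/2\rfloor$ covers every nontrivial split of the classes.

The proofs in [17, 18] instead need edge $\delta$ on the pseudo-labels $\operatorname{sign}\big(\sum_kw_{i,k}v_ky_{i,k}\big)$ that arise during the run. In the first round, for nonconstant $\mathbf v$, these equal $v_{\ell_i}$ and form a class split. For general weights they are unrestricted.

**Fact 2.2.** *Let $K\ge4$. Suppose that edge $\delta$ is available on the pseudo-labels of every weight matrix and vote vector. Then $\mathcal H$ induces at least $e^{\delta^2n/2}$ labelings of the sample. For stumps in $\mathbb R^d$, this forces $\delta\le\sqrt{2\ln(2nd)/n}$.*

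*Proof.* Fix $\mathbf v$ with at least two entries of each sign. Given $\mathbf u\in\{\pm1\}^n$, put weight $1/n$ in each row $i$ on a column $k\ne\ell_i$ with $v_k=-u_i$. The pseudo-labels are then $\mathbf u$. Hence $\delta\le\mathbb E_{\mathbf u}\max_\varphi\frac1n\sum_iu_i\varphi(\mathbf x_i)$ for uniform $\mathbf u$. By Massart's finite class lemma, the right side is at most $\sqrt{2\ln L/n}$, where $L$ is the number of induced labelings. For stumps, $L\le2nd$. □

This leads to the question that we answer.

> *How many rounds does factorized AdaBoost.MH need under the $(s,\delta)$-condition, and how small can a factorized ensemble be?*

## 3 Our Solution

Our samples have a large easy part and a small hard part. The easy part makes the algorithm lower its loss by a power of $n$, so the easy examples acquire large margins. We then exhibit a linear functional that must be large if these margins coexist with correct predictions on the hard part, but that is small on every base classifier. The step sizes must therefore have a large sum, and this takes many rounds.

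We begin with two lemmas that make this argument precise.

**Lemma 3.1.** *Let $\Phi$ be a linear functional with $\Phi(\mathbf h^{(t)})\le\rho$ for all $t\le T$, where $0<\rho\le1/2$. If $\Phi(\mathbf f^{(T)})\ge\Lambda_T>0$, then $T\ge\Lambda_T/(8\rho^2)$.*

*Proof.* We have
$$\alpha_t=\lambda_t+\ln(1+\gamma_t)\le\lambda_t+\gamma_t\le\lambda_t+\sqrt{2\lambda_t}.\tag{4}$$
By Cauchy–Schwarz, $\Lambda_T\le\rho\sum_t\alpha_t\le\rho\big(\Lambda_T+\sqrt{2T\Lambda_T}\big)$. Thus $\Lambda_T/2\le\rho\sqrt{2T\Lambda_T}$. □

Let $b=\lceil\log_2K\rceil$, identify the classes with distinct vectors of $\mathbb F_2^b$, and put $\chi_u(k)=(-1)^{\langle u,k\rangle}$ for $u\in\mathbb F_2^b$. A sample in $\{\pm1\}^d$ is *coded* if each example has a *code* $c_i\in[K]$ and its first $2^b$ coordinates are $(\chi_u(c_i))_u$. An example with $c_i\ne\ell_i$ is an *impostor*.

In all lower bounds, $\mathcal H$ is the class of decision stumps. Since $\chi_0\equiv1$, every stump agrees on a coded sample with $\pm x_j$ for some $j$.

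**Lemma 3.2.** *Suppose that a fraction $\omega\in(0,1/4]$ of a coded sample are impostors. If every $\mathbf h^{(t)}$ has at least the edge of the best factorized stump, then*
$$\Lambda_T\ge\min\Big\{\frac T{72},\ \frac1{14}\ln\frac1{4\omega}\Big\}.$$

*Proof.* We use a mixture of constant and pairwise independent votes, in the spirit of [17]. With probability $1/3$, let $\mathbf h\equiv-\mathbf 1$. Otherwise draw $u$ uniformly and let $h_k(\mathbf x_i)=\chi_u(k)\chi_u(c_i)$. Both choices are factorized stumps, and
$$\mathbb E\,h_k(\mathbf x_i)=\tfrac13\big(2\,\mathbb I\{k=c_i\}-1\big).$$
Hence $\gamma_t\ge(1-2\omega_t)/3$, where $\omega_t$ is the total weight of the impostors in round $t$. In particular, $\gamma_t\ge1/6$ whenever $\omega_t\le1/4$.

Suppose that $\gamma_1,\dots,\gamma_t\ge1/6$. By (4), $\alpha_\tau\le\lambda_\tau+6\gamma_\tau^2\le13\lambda_\tau$ for $\tau\le t$. Each row starts with weight $1/n$, so
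$$\omega_{t+1}\le\omega\exp\Big(\sum_{\tau\le t}\alpha_\tau+\Lambda_t\Big)\le\omega\,e^{14\Lambda_t}.$$
By induction, $\gamma_{t+1}\ge1/6$ and $\lambda_{t+1}\ge1/72$ for as long as $\Lambda_t\le\frac1{14}\ln\frac1{4\omega}$. Since $\Lambda_t$ is nondecreasing, the claim follows. □

Our first lower bound already applies when $\delta=1$.

**Theorem 3.3** (Perfect one-against-all stumps). *Let $N\ge1$ and $K\ge200N$, and let $n\ge K^3$ be divisible by $K$. There is a sample in $\{\pm1\}^d$, with $d<3K$, on which each class is separated from the rest by one stump and the following holds. Suppose that each $\mathbf h^{(t)}$ depends on at most $N$ coordinates and has at least the edge of the best factorized stump. If $\mathbf f^{(T)}$ has zero classification error, then*
$$T\ge\frac{(K/N)^2\ln n}{43008}.$$

*Proof of Theorem 3.3.* Let $\mathbf x(l,c)$ consist of the code coordinates $(\chi_u(c))_u$, followed by the $K$ class indicators $(\sigma_{\{j\}}(l))_{j\in[K]}$. Give this point the label $l$. The sample has one copy of $\mathbf x(l,k)$ for each $l\ne k$. The remaining examples are divided equally among the points $\mathbf x(k,k)$.

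The impostor fraction satisfies $\omega\le n^{-1/3}\le1/200$, so $1/(4\omega)\ge n^{1/6}$. Lemma 3.2 gives
$$\Lambda_T\ge\min\{T/72,\ (\ln n)/84\}.\tag{5}$$

With $(l,k)$ a uniformly random ordered pair of distinct classes, define
$$\Phi(\mathbf f)=\mathbb E\big[(f_k-f_l)(\mathbf x(k,k))\big]+\mathbb E\big[(f_l-f_k)(\mathbf x(l,k))\big].$$
The points $\mathbf x(k,k)$ and $\mathbf x(l,k)$ differ only in the indicators of $k$ and $l$. For a base classifier $\mathbf h$, the two integrands therefore cancel unless $\mathbf h$ depends on one of these indicators. That event has probability at most $2N/K$, so $\Phi(\mathbf h)\le\rho:=8N/K$. Some pair of indicators is unused, which also shows that no base classifier has edge $1$.

Suppose that $\mathbf f^{(T)}$ has zero classification error. Then $T\ge1$, and the second expectation in $\Phi(\mathbf f^{(T)})$ is nonnegative. The first is twice the average of $y_{i,k}f_k^{(T)}(\mathbf x_i)$ under the initial weights conditioned on the non-impostors. By Jensen's inequality,
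$$\Phi(\mathbf f^{(T)})\ge2\big(\Lambda_T+\ln(1-\omega)\big)\ge\Lambda_T,$$
where we used $-\ln(1-\omega)\le1/199$ and $\Lambda_T\ge1/72$.

Lemma 3.1 now gives $T\ge(K/N)^2\Lambda_T/512$. Since $(K/N)^2/512>72$, we have $\Lambda_T<T/72$. So $\Lambda_T\ge(\ln n)/84$ by (5), and the bound follows. □

**Remark 1.** *The case $N=1$ is the factorized algorithm with an exact base learner. There the bound is tight, because the stump of the heaviest column, with its best vote vector, has edge at least $1/K$. General $N$ covers the Hamming trees of [9], which start from the best stump and greedily increase the edge. On the same sample, the unfactorized algorithm stops after one round.*

In this example, it would help to make unions of classes learnable. Our main theorem shows how far that remedy can go.

**Theorem 3.4** (Lower bounds). *Let $K\ge3$, $1\le s\le K/2$, $0<\delta\le1/64$ and $n\ge(K/\delta)^{200}$. There is a sample of size $n$ in some $\{\pm1\}^d$ on which decision stumps satisfy the $(s,\delta)$-condition and the following statements hold.*

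*(a) If factorized AdaBoost.MH with an exact base learner has zero classification error after $T$ rounds, then $T\ge\dfrac{\kappa^2\ln n}{5\cdot10^6\,\delta^2}$.*

*(b) Every ensemble with zero Hamming error has size at least $\dfrac{\kappa\ln n}{9000\,\delta^2}$.*

*(c) Every ensemble with zero classification error has size at least $\dfrac{K\ln n}{256\,s\,\delta^2}$.*

**Remark 2.** *Condition (3) allows a voter to be more confident on some examples than on others. We use this freedom to make the voter of a split look identical, on average, on the positive and negative examples of a column. This is possible for every column except those on a side of the split with $O(1+\delta K)$ classes. Each stump is then useful for only an $O(1/\kappa)$ fraction of the columns.*

**The construction.** Put
$$r=K/\kappa=\max\{1,\min\{s,\delta K\}\}.$$
For $S\in\mathcal S$ and $k\in[K]$, let $p=p(S,k)$ be the fraction of the classes $l\ne k$ with $\sigma_S(l)=\sigma_S(k)$. We say that $S$ *exposes* $k$ if $p<16\delta$.

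If $k\notin S$, then $p\ge(K/2-1)/(K-1)\ge1/4\ge16\delta$. So $S$ can expose only its own members, and it does so only if $|S|<1+16\delta K$. Since also $|S|\le s$,
$$\text{each }S\in\mathcal S\text{ exposes at most }17r\text{ classes.}\tag{6}$$

Besides the code coordinates, we use $M=\lceil2\ln(4n|\mathcal S|)/\delta^2\rceil$ *noisy coordinates* for each $S\in\mathcal S$. Thus $d=2^b+|\mathcal S|M$. The examples form the groups below, where $l\ne k$. All noisy coordinates of all examples are independent random signs with the indicated means.

| Group | Class | Code | Mean of a noisy coordinate of $S$ |
|---|---|---|---|
| $A_k$ | $k$ | $k$ | $2\delta\,\sigma_S(k)$ |
| $B_{l,k}$ | $l$ | $l$ | $\big(2\delta+\beta_{l,k}(S)\big)\sigma_S(l)$ |
| $C_{l,k}$ | $l$ | $k$ | $2\delta\,\sigma_S(l)$ |

Here $\beta_{l,k}(S)=8\delta(1-p)/p$ if $\sigma_S(l)=\sigma_S(k)$ and $S$ does not expose $k$. Otherwise $\beta_{l,k}(S)=0$. In the first case, $2\delta+\beta_{l,k}(S)\le8\delta/p\le1/2$. So every mean in the table has the sign of $\sigma_S$ at the true class, and has absolute value in $[2\delta,1/2]$.

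Each group $C_{l,k}$ has $m=\lceil n^{1/3}\rceil$ examples. The other examples are divided as evenly as possible among the $K^2$ groups $A_k$ and $B_{l,k}$. Put $\nu=n^{1/200}$, so that $\nu\ge K/\delta\ge192$. The impostor fraction satisfies
$$\omega\le2\nu^2n^{-2/3}\le n^{-1/2}/4.\tag{7}$$
Each group $A_k$ or $B_{l,k}$ has at least $n/(2K^2)\ge m$ examples.

Let $\mathbf z(G)\in\mathbb R^d$ be the expectation of an example of group $G$. For each $k$, define the *residual*
$$\mathbf e_k=\frac1{K-1}\sum_{l\ne k}\Big[\mathbf z(A_k)+\mathbf z(C_{k,l})-\mathbf z(B_{l,k})-\mathbf z(C_{l,k})\Big].\tag{8}$$
The first two groups in the bracket are positive for column $k$, and the last two are negative. On a code coordinate, the bracket equals $\chi_u(k)+\chi_u(l)-\chi_u(l)-\chi_u(k)=0$.

Now consider a noisy coordinate of $S$. The average of $\sigma_S(l)$ over $l\ne k$ is $(2p-1)\sigma_S(k)$. So the terms with coefficient $2\delta$ contribute $8\delta(1-p)\sigma_S(k)$. If $S$ does not expose $k$, the terms with $\beta_{l,k}$ subtract exactly this amount. We conclude that
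$$|e_{k,j}|\le8\delta,\quad\text{and }e_{k,j}=0\text{ unless }j\text{ is a noisy coordinate of a set that exposes }k.\tag{9}$$

To pass from expectations to an actual sample, we use the $\varepsilon$-net theorem.

**Lemma 3.5** ([2]). *Let $P$ be a distribution on a finite set, and let $\mathcal R$ be a family of subsets with at most $\Pi$ traces on any $2m$ points. If $m\ge8/\varepsilon$, the probability that $m$ independent draws from $P$ all miss some $R\in\mathcal R$ with $P(R)\ge\varepsilon$ is at most $2\Pi\,2^{-\varepsilon m/2}$.*

Let $T_0=\lceil K\ln n/\delta^2\rceil$. For $J\subseteq[d]$, write $|_J$ for projection onto the coordinates in $J$.

**Lemma 3.6.** *With positive probability, the sample has all three of the following properties.*

*(i) Decision stumps satisfy the $(s,\delta)$-condition.*

*(ii) The empirical mean of every group $G$ is within $\delta/K$ of $\mathbf z(G)$ in every coordinate.*

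*(iii) Let $G$ be a group and let $|J|\le T_0$. Let $\mathbf z$ agree with $\mathbf z(G)$ on the code coordinates and have all noisy coordinates in $[-1/2,1/2]$. If $\|(\mathbf z-\mathbf z(G))|_J\|_2^2\le(\ln n)/8$, then $\mathbf z|_J$ lies in the convex hull of $G|_J$.*

*Proof.* We will use the crude bounds
$$\ln n\le\nu^2,\quad M\le\nu^4,\quad\ln(d+1)\le\nu^2,\quad T_0+1\le\nu^4,\quad m\ge\nu^{66}.$$
There are at most $2K^2$ groups.

For (i), let $Q_S$ be uniform on the $M$ noisy coordinates of $S$. By Hoeffding's inequality, (3) fails for a given $i$ and $S$ with probability at most $e^{-M\delta^2/2}$. So (i) fails with probability at most $1/4$. Similarly, (ii) fails with probability at most $4K^2d\exp(-m\delta^2/(2K^2))<1/4$.

For (iii), set $\varepsilon=n^{-1/6}/144$, so that $\varepsilon m\ge\nu^{32}$. Let $\mathcal R$ consist of the halfspaces that depend on at most $T_0$ coordinates. By Sauer's lemma, we may take
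$$\Pi=(d+1)^{T_0}(2m+1)^{T_0+1}\le e^{2\nu^6}.$$
By Lemma 3.5, except with probability $4K^2e^{2\nu^6}2^{-\nu^{32}/2}<1/4$, every group meets every member of $\mathcal R$ that has probability at least $\varepsilon$ under that group's law. We show that this event implies (iii).

Suppose that $\mathbf z|_J$ is outside the convex hull. Then some affine function $g$ of the coordinates in $J$ is positive on $G$ and has $g(\mathbf z)\le0$. Let $P$ be the law of an example of $G$. Let $Q$ be the product law on $\{\pm1\}^d$ with mean $\mathbf z$ on $J$ and mean $\mathbf z(G)$ elsewhere.

Under $Q$, the variable $X=g(\mathbf x)-g(\mathbf z)$ is a linear combination of independent centered signs. A sign with mean $\mu\in[-1/2,1/2]$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$. Hence $\mathbb EX^4\le3\tau^4$, where $\tau^2=\mathbb EX^2$. If $\tau>0$, Hölder's inequality gives $\mathbb E|X|\ge\tau/\sqrt3$. Since $X$ is centered, Cauchy–Schwarz gives $\frac12\mathbb E|X|\le\tau\sqrt{Q(X<0)}$. Thus $Q(g\le0)\ge1/12$, and this is also true when $\tau=0$.

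Write $\mu_j=z_j(G)$. Then
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_{\text{noisy }j\in J}\Big(1+\frac{(z_j-\mu_j)^2}{1-\mu_j^2}\Big)\le\exp\Big(\frac43\cdot\frac{\ln n}8\Big)=n^{1/6}.$$
By Cauchy–Schwarz, $P(g\le0)\ge Q(g\le0)^2\,n^{-1/6}\ge\varepsilon$. So $G$ contains a point with $g\le0$, a contradiction. □

*Proof of Theorem 3.4.* Fix a sample as in Lemma 3.6. An ensemble of size $T$ extends to a linear map $\mathbf f:\mathbb R^d\to\mathbb R^K$ that depends on a set $J$ of at most $T$ coordinates. In parts (b) and (c) we may assume that $T\le T_0$. Then (iii) shows in particular that $\mathbf z(G)|_J$ lies in the convex hull of $G|_J$ for every group $G$.

**Part (c).** Fix $l<k$. Let $N_{l,k}$ count the noisy coordinates in $J$ whose set $S$ separates $l$ from $k$. The vectors $\mathbf z(A_k)$ and $\mathbf z(C_{l,k})$ differ by $4\delta$ on these coordinates and agree on the rest of $J$.

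If $16\delta^2N_{l,k}\le(\ln n)/8$, then by (iii) the convex hulls of $A_k|_J$ and $C_{l,k}|_J$ intersect. This is impossible, because $f_k-f_l$ is positive on $A_k$ and nonpositive on $C_{l,k}$. So $N_{l,k}>\ln n/(128\delta^2)$ for every pair. Each $S$ separates at most $s(K-1)$ of the $K(K-1)/2$ pairs, and summing over the pairs gives (c).

**Part (b).** Fix $k$. Let $N_k$ count the noisy coordinates in $J$ whose set exposes $k$, and suppose that $64\delta^2N_k\le(\ln n)/8$. By (9), the noisy coordinates of $\mathbf z'=\mathbf z(A_k)-\mathbf e_k$ have absolute value at most $10\delta\le1/2$, and (iii) applies to $\mathbf z'$ and $A_k$. Zero Hamming error then gives, for every $l\ne k$,
$$f_k(\mathbf z')\ge0,\qquad f_k(\mathbf z(C_{k,l}))\ge0,\qquad f_k(\mathbf z(B_{l,k}))<0,\qquad f_k(\mathbf z(C_{l,k}))<0.$$
But (8) says that
$$\sum_{l\ne k}\big[\mathbf z'+\mathbf z(C_{k,l})-\mathbf z(B_{l,k})-\mathbf z(C_{l,k})\big]=\mathbf 0.$$
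Applying $f_k$ gives a contradiction. Hence $N_k>\ln n/(512\delta^2)$ for every $k$. By (6), $\sum_kN_k\le17rT$, so $T\ge\kappa\ln n/(8704\,\delta^2)$.

**Part (a).** All $K\ge3$ classes occur in the sample, so no factorized classifier has edge $1$. Suppose that $\mathbf f^{(T)}$ has zero classification error. Part (c) gives $T\ge32\ln n$. Lemma 3.2 and (7) then give
$$\Lambda_T\ge\frac{\ln n}{28}\ge6\ln\nu\ge2\ln(4K^3).\tag{10}$$

Write $\bar f_k(G)$ for the average of $f_k$ over the examples of $G$. With $(l,k)$ a uniformly random ordered pair of distinct classes, define
$$\Phi(\mathbf f)=\mathbb E\big[\bar f_k(A_k)-\bar f_k(B_{l,k})\big]+\mathbb E\big[\bar f_k(C_{k,l})-\bar f_k(C_{l,k})\big].$$

We first bound $\Phi$ on a base classifier. For $\mathbf h=\mathbf v\,x_j$ with $\mathbf v\in\{\pm1\}^K$, property (ii) together with (6), (8) and (9) gives
$$|\Phi(\mathbf h)|\le\frac1K\sum_k|e_{k,j}|+\frac{4\delta}K\le\frac{136\,r\delta}K+\frac{4\delta}K\le\frac{140\,\delta}\kappa=:\rho.$$

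We next bound $\Phi(\mathbf f^{(T)})$ from below. After exchanging $l$ and $k$ in its first term, the second expectation becomes $\mathbb E[\bar f_l(C_{l,k})-\bar f_k(C_{l,k})]$. This is nonnegative, because the examples of $C_{l,k}$ are classified correctly.

For the first expectation, note that the entries of column $k$ in either $A_k$ or $B_{l,k}$ have equal initial weights. Their total weight is at least $\frac n{2K^2}\cdot\frac1{2nK}=\frac1{4K^3}$. By Jensen's inequality and (10), both $\bar f^{(T)}_k(A_k)$ and $-\bar f^{(T)}_k(B_{l,k})$ are at least $\Lambda_T-\ln(4K^3)\ge\Lambda_T/2$. Therefore $\Phi(\mathbf f^{(T)})\ge\Lambda_T$.

If $\rho\le1/2$, Lemma 3.1 and (10) yield
$$T\ge\frac{\kappa^2\ln n}{28\cdot8\cdot140^2\,\delta^2}\ge\frac{\kappa^2\ln n}{5\cdot10^6\,\delta^2}.$$
If $\rho>1/2$, then $\kappa/\delta<280$, and the claim follows from $T\ge32\ln n$. □

We now show that none of these bounds can be raised by more than a constant factor.

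**Theorem 3.7** (Upper bounds). *Let $0<\delta\le1$, and suppose that a sample of any size $n$ and a class $\mathcal H$ satisfy the $(s,\delta)$-condition.*

*(a) Factorized AdaBoost.MH with an exact base learner has zero Hamming error for all $T>512\,\kappa^2\ln(2nK)/\delta^2$.*

*(b) Suppose that each round instead adds the term $\frac\delta2\mathbf 1_S\varphi$, with $S\subseteq[K]$ and $\varphi\in\mathcal H$, that minimizes the exponential loss. Then the Hamming error is zero for all $T>64\,\kappa\ln(2nK)/\delta^2$.*

*(c) For every integer $T>2K\ln(nK)/(s\delta^2)$, some ensemble of size $T$ has zero classification error.*

*Proof of Theorem 3.7.* Let $q=\max\{1,\lfloor r/4\rfloor\}$. Then $q\le s$ and $q/K\ge1/(8\kappa)$. Draw a uniform $q$-subset $S$ of $[K]$, and then draw $\varphi\sim Q_S$. We claim that
$$\mathbb E\big[y_{i,k}\varphi(\mathbf x_i)\mid k\in S\big]\ge\delta/2\quad\text{for all }i,k.\tag{11}$$
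For $k=\ell_i$, this follows from (3). For $k\ne\ell_i$, the conditional probability that $\ell_i\in S$ is $\theta=(q-1)/(K-1)$. Either $q=1$ and $\theta=0$, or $q\le\delta K/4$ and $\theta\le\delta/4$. In both cases the expectation is at least $(1-\theta)\delta-\theta\ge\delta/2$.

For (a), inequality (11) shows that under any weight matrix, the expected edge of $\mathbf 1_S\varphi$ is at least $q\delta/(2K)\ge\delta/(16\kappa)$. The vector $\mathbf 1_S$ is the average of the sign vectors $\mathbf 1$ and $\sigma_S$. So $\gamma_t\ge\delta/(16\kappa)$ in every round, and (2) gives the claim.

For (b) and (c), we use the following estimate. If $\xi$ is a random sign with $\mathbb E\xi\ge a\ge0$, then
$$\mathbb Ee^{-a\xi}\le\cosh a-a\sinh a\le1-a^2/2.\tag{12}$$
Take $a=\delta/2$. By (11) and (12), adding the random term $a\mathbf 1_S\varphi$ multiplies the loss of every entry, in expectation, by at most $1-q\delta^2/(8K)\le1-\delta^2/(64\kappa)$. The best term does at least as well, which proves (b).

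For (c), we use the output-code argument of [7, 14]. Let $\mathbf f$ be a sum of $T$ independent terms $\delta\sigma_S\varphi$, where $S$ is a uniform $s$-subset and $\varphi\sim Q_S$. A given pair of classes is separated by $S$ with probability $\frac{2s(K-s)}{K(K-1)}\ge\frac sK$. By (3) and (12), for $k\ne\ell_i$,
$$\mathbb E\exp\big(-\tfrac12(f_{\ell_i}-f_k)(\mathbf x_i)\big)\le\Big(1-\frac{s\delta^2}{2K}\Big)^T<\frac1{nK}.$$
So some realization satisfies $f_{\ell_i}(\mathbf x_i)>f_k(\mathbf x_i)$ for all $i$ and all $k\ne\ell_i$. □

**Corollary 3.8** (Worst-case rates). *Let $K,s,\delta,n$ be as in Theorem 3.4. In the worst case over samples and classes $\mathcal H$ that satisfy the $(s,\delta)$-condition, the bounds in the table of Section 1 are tight. In particular, for factorized AdaBoost.MH with an exact base learner:*

- *the rate $O(K\ln(nK)/\delta^2)$ holds under this condition if and only if $\kappa=O(\sqrt K)$;*
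- *the rate $O(\ln(nK)/\delta^2)$ holds under this condition if and only if $\kappa=O(1)$.*

*Proof of Corollary 3.8.* Combine Theorems 3.4 and 3.7, using $\ln(2nK)=\Theta(\ln n)$ and the fact that zero Hamming error implies zero classification error. By (1), $\kappa=K$ when $s=1$, and $\kappa=1/\delta$ when $s=\lfloor K/2\rfloor$ and $K\ge1/\delta$. □

## 4 Discussion

The theorems of [17, 18] are valid under their hypothesis on pseudo-labels. Corollary 3.8 shows that this hypothesis cannot be replaced by the one-against-all condition, or even by weak learnability of all class splits. For example, with all splits learnable and $\delta=1/K\le1/64$, the algorithm needs order $K^4\ln n$ rounds, while the formula of [18] would give $K^3\ln n$.

The loss of $\kappa^2$ in rounds has two causes, each contributing a factor $\kappa$.

The first cause is sharing. When one binary classifier serves all columns, Theorem 3.4(b) shows that no training method can avoid a factor $\kappa$ for the Hamming error. Thus the order $K\ln n/\delta^2$ obtained in [18] is the best possible for factorized ensembles under the one-against-all condition, although the algorithm analyzed there does not attain it.

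The second cause is the combination of sign votes with AdaBoost's step rule. A stump that helps a $1/\kappa$ fraction of the columns must still vote on all of them, so its step is shortened by a factor of order $\kappa$. Allowing zero votes removes this factor (Theorem 3.7(b)). Kégl [9] mentions real vote vectors and uses signs for simplicity. Our results show that this choice changes the worst-case rate.

Our lower bounds have limitations. We did not optimize the constants or the exponent $200$, and the rates for smaller $n$ remain open. The dimension in Theorem 3.4 is exponential in $K$ when $s$ is proportional to $K$. For Hamming trees, we prove only the one-against-all bound of Theorem 3.3, and we do not know whether trees of constant size avoid the $\delta^{-4}$ rate.

## 5 Conclusion

For $\delta\le1/64$ and polynomially large $n$, we have determined the worst-case rate of factorized AdaBoost.MH when splits of at most $s$ classes are weakly learnable. With an exact base learner, the algorithm needs $\Theta(\kappa^2\ln n/\delta^2)$ rounds. The optimal ensemble size for zero Hamming error is $\Theta(\kappa\ln n/\delta^2)$, and a variant with abstaining votes attains it.

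## References

[1] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. In *STOC*, 2021.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

[3] N. Brukhim, E. Hazan, S. Moran, I. Mukherjee, and R. E. Schapire. Multiclass boosting and the cost of weak learning. In *NeurIPS*, 2021.

[4] Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 121(2):256–285, 1995.

[5] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

[6] A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 28, 2002.

[7] V. Guruswami and A. Sahai. Multiclass learning, boosting, and error-correcting codes. In *COLT*, 1999.

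[8] B. Kégl. Open problem: A (missing) boosting-type convergence result for AdaBoost.MH with factorized multi-class classifiers. In *COLT*, pages 1268–1275, 2014.

[9] B. Kégl. The return of AdaBoost.MH: multi-class Hamming trees. In *ICLR*, 2014.

[10] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 195, 2005.

[11] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *J. Mach. Learn. Res.*, 14, 2013.

[12] I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *J. Mach. Learn. Res.*, 14, 2013.

[13] G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *J. Mach. Learn. Res.*, 6, 2005.

[14] R. E. Schapire. Using output codes to boost multiclass learning problems. In *ICML*, pages 313–321, 1997.

[15] R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

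[16] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Mach. Learn.*, 37(3):297–336, 1999.

[17] X. Zou and J. Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.

[18] X. Zou, Z. Zhou, J. Xu, and W. Liu. A boosting-type convergence result for AdaBoost.MH with factorized multi-class classifiers. In *NeurIPS*, 2024.

## A The Two Base Learners

Given the current weights, compute the column masses $m_k=\sum_iw_{i,k}$ and, for each $\varphi\in\mathcal H$, the column edges $g_k(\varphi)=\sum_iw_{i,k}y_{i,k}\varphi(\mathbf x_i)$.

**Sign votes (the exact base learner).**

1. Choose $\varphi$ to maximize $\gamma=\sum_k|g_k(\varphi)|$.
2. Set $v_k=\operatorname{sign}g_k(\varphi)$ and add $\frac12\ln\frac{1+\gamma}{1-\gamma}\,\mathbf v\varphi$.

**Abstaining votes (Theorem 3.7(b)).**

1. With $a=\delta/2$, compute the gains $D_k(\varphi)=g_k(\varphi)\sinh a-m_k(\cosh a-1)$.
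2. Choose $\varphi$ to maximize $\sum_k\max\{D_k(\varphi),0\}$.
3. Set $S=\{k:D_k(\varphi)>0\}$ and add $a\mathbf 1_S\varphi$.

The two learners use the same statistics and have the same order of cost per round. The second one needs the value of $\delta$.

## B Related Works

The closest work is [17]. It computes the exact worst-case total pseudo-weight, which always exceeds $1/3$, and so settles the quantity that [8] asks about and [18] bounds. That quantity does not involve $\mathcal H$. Our lower bounds concern the other ingredient of those analyses, the weak learnability of the pseudo-labels. Fact 2.2 is a standard counting argument, closely related to the $\gamma$-VC dimension of [1].

Freund [4] proves the binary $\Omega(\ln(1/\varepsilon)/\delta^2)$ lower bound for reaching error $\varepsilon$, using independent noisy classifiers. Our noisy coordinates follow that idea. Lemma 3.6(iii) is a version, for biased signs, of the fact that a random polytope contains a large neighborhood of its center [6, 10]. The new ingredient is the choice of means that makes the residual (8) sparse.

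The comparison between step size and loss decrease in Lemma 3.1 is familiar from [11, 13]. Mukherjee, Rudin and Schapire [11] use the norm of a solution to bound from below the time needed to reach a given exponential loss. Training error is invariant under scaling, so bounding it requires an additional argument. In our proofs, the easy part of the sample fixes the scale.

Abstaining base classifiers go back to [16]. Mukherjee and Schapire [12] compare multi-class weak learning conditions, and Brukhim et al. [3] study how the resources of boosting depend on $K$. Both mainly consider weak learners that predict a class, whereas our bounds concern binary classifiers shared through vote vectors.
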